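# Estimation of the tail-index from ranks in a location-dispersion regression model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ranks of an iid sample say nothing about its tail. We show that this changes in the regression model $Y=a(x)+b(x)Z$ with a deterministic covariate and a heavy-tailed error. Suppose that $1,a,b$ are linearly independent and that the density of $Z$ is positive near infinity. We construct an estimator of the tail-index $\gamma$ that uses only the covariates and the ranks of the responses. Under the assumptions made by Ag Ahmad et al. (2020) for the Hill estimator on residuals, and for suitable fixed values of two tuning constants, it is asymptotically Gaussian with the same rate as theirs. If $b$ is constant and $a$ is continuous and non-constant, the ranks still determine $\gamma$, but at a slower rate. Over a Hall–Welsh class with second-order parameter $\rho$ and largest tail-index $\gamma_2$, the minimax rate is then $n^{\rho/(1+2\gamma_2-2\rho)}$ instead of $n^{\rho/(1-2\rho)}$. If $a$ is an affine function of $b$ and the error law is not further restricted, the ranks do not identify $\gamma$.

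**MSC2020 subject classifications:** Primary 62G32; secondary 62G30, 62G20.

**Keywords and phrases:** Tail-index, ranks, dispersion function, scedasis, minimax rate.

## 1. Introduction

Inference on heavy tails usually starts from the sizes of the largest observations. These may be the least reliable part of a data set: an instrument can respond nonlinearly at high levels, and the severity of an event may be known only through a proxy that increases with it. Such a distortion preserves the order of the observations. In an iid sample this is of no help, since the ranks are uniformly distributed whatever the underlying continuous law.

Here, a covariate is available. Ag Ahmad, Deme, Diop, Girard and Usseglio-Carleve [1] study the model $Y=a(x)+b(x)Z$, where $Z$ has tail-index $\gamma>0$. They show that the Hill estimator computed on $k_n$ extreme residuals converges at the rate $k_n^{-1/2}$. They also remark that the model has proportional tails in the sense of [7], with scedasis function $b^{1/\gamma}$. The tail-index therefore governs *where* extremes occur, as well as how large they are. This raises the question of the present paper: can $\gamma$ be estimated from the ranks alone, and how fast?

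The answer depends on the planar set $\{(a(x),b(x))\}$.

- If it is not contained in a line, the ranks give the rate $k_n^{-1/2}$ under the conditions of [1, Theorem 4.3], provided that the error density is positive near infinity (Theorem 4.1).
- If it lies in a line $b=\text{constant}$ and is not a single point, $\gamma$ can still be estimated. The minimax rate over a Hall–Welsh class is then polynomially slower, and its exponent involves the tail-index (Theorems 4.2 and 4.3).
- If it lies in any other line, $\gamma$ is not identified without further restrictions on $Z$ (Proposition 4.1).

Two lines of work are close to ours. In extreme-value statistics, the tail-index estimators for regression or heterogeneous data in [1, 2, 3, 7, 8, 9] all use magnitudes. The covariates of the exceedances serve to estimate the scedasis [2, 7] or to test that the tail-index is constant [18], but not to estimate its value. In econometrics, an unknown monotone transformation of the response can be identified and estimated; see [4, 13] and, for heteroscedastic errors, Kloodt [14, 15]. We therefore claim no novelty for the recovery of $b$, which is only a preliminary step here. Those works target the transformation, and to our knowledge the tail of the error has not been estimated in their setting.

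Section 2 explains what the ranks retain from the model. The estimators are defined in Section 3 and their properties are stated in Section 4. Section 5 evaluates the asymptotic variance on two examples. All proofs are in the Appendix.

## 2. Ranks in the location-dispersion regression model

Let $x_1,\dots,x_n$ be deterministic points of a compact set $\Pi\subset\mathbb R^d$, and let

$$Y_i=a(x_i)+b(x_i)Z_i,\qquad i=1,\dots,n.\tag{2.1}$$

The functions $a$ and $b>0$ are continuous. The $Z_i$ are iid, with a continuous survival function $\bar F_Z$ that is regularly varying with index $-\theta$, where $\theta=1/\gamma$. We write $\bar F(y\mid x)=\bar F_Z((y-a(x))/b(x))$, and denote by $q_Y(\alpha\mid x)$ and $q_Z(\alpha)$ the quantiles exceeded with probability $\alpha$. No normalisation of $Z$ is needed.

A *rank estimator* is a function of the design and of the ranks of $Y_1,\dots,Y_n$. It can be computed when only $\phi(Y_1),\dots,\phi(Y_n)$ are recorded, for an unknown strictly increasing $\phi$.

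Let $\lambda$ be the Lebesgue measure and $\langle g\rangle=\lambda(\Pi)^{-1}\int_\Pi g$. The scedasis function is

$$c(x)=b^\theta(x)/\langle b^\theta\rangle .$$

For an evenly spread design, the covariates of the largest responses resemble a sample from the density $c/\lambda(\Pi)$. This is an exponential family in $\theta$ with sufficient statistic $\log b$. To use it, we must know $b$ up to a constant factor; knowing an unspecified power of $b$ is not enough.

This information comes from the non-extreme observations. The map sending the quantiles at $x$ to those at $x'$ is

$$T_{x',x}(y)=a(x')+\frac{b(x')}{b(x)}\,(y-a(x)),$$

a version of Doksum's shift function [6]. For a triple $u=(x^1,x^2,x^3)$, put $\tau_u=T_{x^1,x^2}\circ T_{x^3,x^1}\circ T_{x^2,x^3}$. With $a_j=a(x^j)$ and $b_j=b(x^j)$, a direct calculation gives

$$\tau_u(y)=y+t(u),\qquad t(u)=\frac{b_1(a_3-a_2)+b_2(a_1-a_3)+b_3(a_2-a_1)}{b_2}.\tag{2.2}$$

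Thus $t(u)\ne0$ if and only if the three points $(a_j,b_j)$ are not collinear. In the language of conjoint measurement, $t(u)$ quantifies the failure of the Thomsen condition [16]. The reversed triple $\bar u=(x^3,x^2,x^1)$ satisfies $t(\bar u)=-t(u)$. Hence, for any reference point $x^\circ$,

$$T_{x,x^\circ}\circ\tau_{\bar u}\circ T_{x^\circ,x}(y)=y-t(u)\,b(x)/b(x^\circ).\tag{2.3}$$

The ratio of the lengths of the translations (2.3) and (2.2) is $b(x)/b(x^\circ)$. It can be found by counting steps, as in Poincaré's definition of a rotation number.

## 3. Inference

As in [1], let $\{\Pi_i\}$ be a partition of $\Pi$ with $x_i\in\Pi_i$, let $K$ be a kernel, and let $h=h_n\to0$ be a bandwidth. Put

$$I_n=\{i:B(x_i,h)\subset\Pi\},\qquad m=\operatorname{card}(I_n),\qquad\mathcal X_n=\{x_i:i\in I_n\}.$$

Throughout, $k=k_n$ is a sequence of integers with $k\to\infty$ and $k/n\to0$.

### 3.1. Estimation of the dispersion function

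With $K_h=h^{-d}K(\cdot/h)$ and $\pi_j(x)=\int_{\Pi_j}K_h(x-s)\,ds$, define

$$\hat{\bar F}(y\mid x)=\sum_{j=1}^n\pi_j(x)\mathbb 1_{\{Y_j>y\}},\qquad \hat T_{x',x}(y)=\min\{Y_j:\hat{\bar F}(Y_j\mid x')\le\hat{\bar F}(y\mid x)\}.$$

The map $\hat T_{x',x}$ sends observations to observations, and its action on their indices depends only on the ranks. Let $\hat\tau_u$ be the corresponding estimate of $\tau_u$.

Fix a level $\mu\in(0,1)$ and a point $x^\circ\in\mathcal X_n$. Let $Y_*$ be the $\lceil n\mu\rceil$th largest response, and let $\hat u$ maximise $\hat\tau_u(Y_*)$ over $u\in\mathcal X_n^3$. For $x\in\mathcal X_n$, let $\hat D_x$ be the left-hand side of (2.3) with $u=\hat u$ and each $T$ replaced by $\hat T$. Starting from $y_0=Y_*$, perform $n$ steps of the recursion

$$y_{l+1}=\begin{cases}\hat\tau_{\hat u}(y_l)&\text{if }y_l\le Y_*,\\ \hat D_x(y_l)&\text{if }y_l>Y_*.\end{cases}\tag{3.1}$$

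Let $N_+(x)$ and $N_-(x)$ be the numbers of steps of the first and second kind. We estimate $b(x)/b(x^\circ)$ by

$$\hat b(x)=N_+(x)/\max\{N_-(x),1\}.$$

### 3.2. Estimation of the tail-index

Let $E_j$ be the set of indices of the $j$ largest $Y_i$, $i\in I_n$, and put

$$\hat L_j=\frac1j\sum_{i\in E_j}\log\hat b(x_i),\qquad \hat\Psi_n(s)=\frac{\sum_{i\in I_n}\hat b^s(x_i)\log\hat b(x_i)}{\sum_{i\in I_n}\hat b^s(x_i)}.$$

The basic estimator $\hat\gamma^{(0)}$ is the solution $g>0$ of

$$\hat\Psi_n(1/g)=\hat L_k.\tag{3.2}$$

This is the likelihood equation of the above exponential family, in the spirit of Cox's partial likelihood [5].

The function $a$ creates a bias that expands in powers of $(k/n)^\gamma$. We remove it with a generalized jackknife, a device used for tail-index estimation in [10]. Fix an integer $J\ge0$ and define weights $w_l(g)$ by

$$Q_g(z)=\prod_{s=1}^J\frac{z-2^{sg}}{1-2^{sg}}=\sum_{l=0}^Jw_l(g)z^l.$$

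They sum to $Q_g(1)=1$. For $r=0,\dots,J-1$, let $\hat\gamma^{(r+1)}$ be the solution $g>0$ of

$$\hat\Psi_n(1/g)=\sum_{l=0}^Jw_l(\hat\gamma^{(r)})\hat L_{2^lk}.\tag{3.3}$$

If an equation has no unique positive solution, the value 1 is used. The final rank estimator is $\hat\gamma_n=\hat\gamma^{(J)}$.

### 3.3. Estimation of extreme conditional quantiles

Quantiles require a unit of measurement. Suppose that one value is known, namely the $k$th largest response $Y_{(k)}$ among those indexed by $I_n$. Following the Weissman-type construction of [2, 7], let

$$\tilde q_n(\alpha_n\mid x)=Y_{(k)}\left(\frac{k\,\hat c(x)}{m\alpha_n}\right)^{\hat\gamma_n},\qquad \hat c(x)=\frac{\hat b^{1/\hat\gamma_n}(x)}{m^{-1}\sum_{i\in I_n}\hat b^{1/\hat\gamma_n}(x_i)}.$$

### 3.4. The homoscedastic case

When $b$ is constant, the extremes are asymptotically spread like the design itself. We then estimate $\gamma$ from the speed of this convergence.

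No smoothing is involved, so in this paragraph $E_j$ refers to the whole sample. Let $R$ be a cube containing $\Pi$, and let $e_i\in L^2(R)$ be the function $s\mapsto\mathbb 1_{\{x_i\le s\}}$, the order being componentwise. Put

$$S_j=\frac1j\sum_{i\in E_j}e_i-\frac1n\sum_{i=1}^ne_i,\qquad S_j(g)=\sum_{l=0}^Jw_l(g)2^{-lg}S_{2^lj}.$$

Comparing two levels, as Pickands [17] does, we define

$$\check\gamma^{(0)}=\log_2\frac{\|S_{2k}\|}{\|S_k\|},\qquad \check\gamma^{(r+1)}=\log_2\frac{\|S_{2k}(\check\gamma^{(r)})\|}{\|S_k(\check\gamma^{(r)})\|},\qquad\check\gamma_n=\check\gamma^{(J)},$$

with $L^2(R)$ norms. Each iterate is projected onto a given interval $[\gamma_1,\gamma_2]\subset(0,\infty)$, and is set to $\gamma_1$ if undefined.

## 4. Main results

The first four assumptions come from [1]. Their Lipschitz condition on $K$ is not needed.

**(A.1)** Model (2.1) holds, $\lambda(\Pi)>0$, $\lambda(\partial\Pi)=0$, $\max_i|\lambda(\Pi_i)-\lambda(\Pi)/n|=o(1/n)$ and $\max_i\operatorname{diam}(\Pi_i)=O(n^{-1/d})$.

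**(A.2)** $a$ and $b$ are $C^2$ on a neighbourhood of $\Pi$, and $\bar F_Z$ is $C^2$ on $\mathbb R$.

**(A.3)** $K$ is a bounded even density supported in the unit ball.

**(A.4)** There are $\rho<0$ and a function $A\to0$ of constant sign such that $U_Z=q_Z(1/\cdot)$ satisfies, for all $s>0$,

$$\lim_{z\to\infty}\frac{U_Z(sz)/U_Z(z)-s^\gamma}{A(z)}=s^\gamma\frac{s^\rho-1}{\rho}.$$

Two assumptions are added.

**(A.5)** The density $f_Z$ is positive on $(z_-,\infty)$ for some $z_-\in[-\infty,\infty)$.

**(A.6)** The functions $1,a,b$ are linearly independent on $\Pi$.

Let $\kappa(d)=4$ if $d\le4$ and $\kappa(d)=2d/(d-2)$ otherwise. For a random point $X$ with density $c/\lambda(\Pi)$, put

$$V=\operatorname{var}(\log c(X)),\qquad B_\rho=\frac{\operatorname{cov}(\log c(X),c^{-\rho}(X))}{-\rho V},\qquad \sigma_J^2=\sum_{l,l'=0}^J\frac{w_l(\gamma)w_{l'}(\gamma)}{2^{\max(l,l')}}.$$

Under (A.1) and (A.6), $V>0$.

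**Theorem 4.1.** *Assume* **(A.1)–(A.6)**. *There is $\mu_0\in(0,1]$, depending on the model and equal to 1 if $z_-=-\infty$, with the following property. Let $\mu<\mu_0$ and $(J+1)\gamma>-\rho$. If*

$$\frac{nh^d}{k\log n}\to\infty,\qquad\frac{nh^{d+\kappa(d)}}{\log n}\to0,\qquad\sqrt k\,A(n/k)\to\beta\in\mathbb R,$$

*then*

$$\sqrt k\,(\hat\gamma_n-\gamma)\xrightarrow{d}\mathcal N\left(\beta B_\rho Q_\gamma(2^{-\rho}),\ \frac{\gamma^2\sigma_J^2}{V}\right).$$

The conditions on $(h,k)$ are exactly those of [1, Theorem 4.3]. In particular, if $A$ is a power function and $\rho>-\kappa(d)/(2d)$, one may take $h=n^{-1/(d+\kappa(d))}$ and $k\sim n^{-2\rho/(1-2\rho)}$. The ranks then give the classical iid rate $n^{\rho/(1-2\rho)}$.

If $\rho>-\gamma$, the choice $J=0$ is allowed and the limit is $\mathcal N(\beta B_\rho,\gamma^2/V)$. The variance of the Hill estimator is then simply divided by $V$.

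Under one more condition, the rate of [1, Theorem 4.4] for extreme quantiles is also retained.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, suppose that $\sqrt k(k/n)^\gamma=O(1)$ and $n\alpha_n/k\to0$. Then*

$$\max_{x\in\mathcal X_n}\left|\log\frac{\tilde q_n(\alpha_n\mid x)}{q_Y(\alpha_n\mid x)}-(\hat\gamma_n-\gamma)\log\frac{k}{n\alpha_n}\right|=O_{\mathbb P}(k^{-1/2}).$$

*Hence, for any sequence $t_n\in\mathcal X_n$, the quantity $\sqrt k\log\{\tilde q_n(\alpha_n\mid t_n)/q_Y(\alpha_n\mid t_n)\}/\log(k/(n\alpha_n))$ has the Gaussian limit of Theorem 4.1.*

Assumption (A.6) fails in two ways: either $b$ is constant, or $a$ is an affine function of $b$. For the first case we use a class of the type introduced by Hall and Welsh [12].

Fix $\rho<0$, $0<\gamma_1<\gamma_2$, $0<C_1<C_2$, $C_3>0$ and $z_*\ge1$ with $C_2z_*^{-1/\gamma_2}<1$. Let $\mathcal F$ be the set of continuous laws having a density on $[z_*,\infty)$ such that

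$$\left|\frac{f_Z(z)}{C\theta z^{-\theta-1}}-1\right|\le C_3z^{\rho\theta},\qquad z\ge z_*,\tag{4.1}$$

for some $C\in[C_1,C_2]$ and $\gamma=1/\theta\in[\gamma_1,\gamma_2]$. Put

$$\delta_n=n^{\rho/(1+2\gamma_2-2\rho)}.$$

**Theorem 4.2.** *Assume* **(A.1)**, *with $b\equiv1$ and $a$ continuous and non-constant. Let $(J+1)\gamma_1\ge-\rho$ and $k=\lfloor n^{(2\gamma_2-2\rho)/(1+2\gamma_2-2\rho)}\rfloor$. Then*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{F_Z\in\mathcal F}\mathbb P\big(|\check\gamma_n-\gamma|>M\delta_n\big)=0.$$

This rate does not depend on $d$, and it cannot be improved even if $a$ is known.

**Theorem 4.3.** *Let $M>0$. There are $c_0>0$ and $n_0$, depending only on $M$ and $\mathcal F$, such that the following holds for all $n\ge n_0$ and every design. If $|a|\le M$ and $|\log b|\le\omega\le M$, then every rank estimator $\bar\gamma$, even one that uses $a$ and $b$, satisfies*

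$$\sup_{F_Z\in\mathcal F}\mathbb P\Big(|\bar\gamma-\gamma|\ge c_0\min\big\{(n\omega^2)^{\rho/(1-2\rho)},\,\delta_n\big\}\Big)\ge\frac14 .$$

*The minimum is read as $\delta_n$ when $\omega=0$.*

Theorems 4.2 and 4.3 show that $\delta_n$ is the minimax rate for rank estimators in the homoscedastic model. For instance, if $\rho=-1$ and $\gamma_2=1$, it is $n^{-1/5}$, against $n^{-1/3}$ when the errors are observed [12].

For fixed $\omega>0$, Theorem 4.3 returns the iid lower bound. For small $\omega$, it shows that the effective sample size is at most of order $n\omega^2$ until the homoscedastic rate takes over. This agrees with the factor $1/V$ in Theorem 4.1, since $V\le\omega^2/\gamma^2$.

**Proposition 4.1.** *Suppose that $a=a_0+a_1b$ for constants $a_0,a_1$, so that $Y=a_0+b(x)W$ with $W=Z+a_1$. For every $s>0$ there is a model of the form (2.1) with tail-index $s\gamma$ whose ranks have the same law, for every $n$. If* **(A.1)–(A.3)** *hold and $W$ is Fréchet distributed, all these models can be chosen to satisfy* **(A.1)–(A.5)**.

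Thus (A.6) cannot be deleted from Theorem 4.1. Requiring a positive smooth density of $W$ at 0 excludes the competing models used in the proof; compare [14]. We do not determine the rate in that restricted multiplicative model.

## 5. Illustration

The figures below evaluate the asymptotic variance; they are not simulation results. For a given $k$, the asymptotic standard deviation of $\hat\gamma_n$ is $\sigma_JV^{-1/2}$ times that of the Hill estimator.

The simulations of [1] use $\Pi=[0,1]^2$, $a(x)=1-\cos(\pi(x^{(1)}+x^{(2)}))$ and $b(x)=\exp(-\|x-(1/2,1/2)\|_2^2)$. The points $(0,0)$, $(1,0)$ and $(1/2,1/2)$ show that (A.6) holds. A one-dimensional integration gives:

| $\gamma$ | $1$ | $1/2$ | $1/4$ |
|---|---|---|---|
| $V$ | 0.011 | 0.040 | 0.14 |
| $V^{-1/2}$ | 9.7 | 5.0 | 2.7 |

The heteroscedasticity is mild in this example, so discarding the magnitudes is costly.

A sharply peaked dispersion behaves differently. If $b(x)=\exp(-\|x-x_0\|_2^2/s^2)$ with $x_0$ interior to $\Pi$, then $V\to\operatorname{var}(\chi_d^2/2)=d/2$ as $s\to0$. For $J=0$ and a given $k$, the variance $\gamma^2/V$ can therefore be smaller than $\gamma^2$ when $d\ge3$. The bias constant $B_\rho$ grows with the peak, however.

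## Appendix A: Proofs

Paragraph A.1 contains four lemmas, Paragraph A.2 treats $\hat b$, and Paragraph A.3 proves the results of Section 4. We write $a_i=a(x_i)$, $b_i=b(x_i)$ and $r_n=(\log n/(nh^d))^{1/2}$.

### A.1. Auxiliary lemmas

**Lemma A.1.** *Under* **(A.1)**, *$m/n\to1$. The empirical measures of $\{x_1,\dots,x_n\}$ and of $\mathcal X_n$ converge weakly to the uniform law on $\Pi$, whose support is $\Pi$.*

*Proof.* The claim for the whole design is the convergence of Riemann sums. The cells $\Pi_i$ with $i\notin I_n$ lie within $h+O(n^{-1/d})$ of $\partial\Pi$. Their total measure therefore tends to $\lambda(\partial\Pi)=0$, so there are $o(n)$ of them. Finally, every neighbourhood of a point of $\Pi$ contains a cell of positive measure for large $n$. □

Under (A.5), put $y_-=\max_\Pi(a+bz_-)$, with $y_-=-\infty$ if $z_-=-\infty$.

**Lemma A.2.** *Assume* **(A.1)–(A.3)** *and* **(A.5)**, *$r_n\to0$ and $nh^{d+\kappa(d)}/\log n\to0$. For every compact $\mathcal C\subset(y_-,\infty)$,*

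$$\max_{x,x'\in\mathcal X_n}\sup_{y\in\mathcal C}|\hat T_{x',x}(y)-T_{x',x}(y)|=O_{\mathbb P}(r_n).$$

*Proof.* Let $\mathcal C'$ be a compact interval containing a neighbourhood of all the sets $T_{x',x}(\mathcal C)$, $x,x'\in\Pi$. For $x\in\mathcal X_n$, the weights $\pi_j(x)$ are nonnegative, sum to one, and are uniformly $O(1/(nh^d))$. Replacing $x_j$ by $s\in\Pi_j$, and then using a Taylor expansion and the symmetry of $K$, gives

$$\mathbb E\hat{\bar F}(y\mid x)=\bar F(y\mid x)+O(n^{-1/d}+h^2)$$

uniformly on $\mathcal C'\times\mathcal X_n$.

This bias is $O(r_n)$. Indeed, $nh^{d+4}\le nh^{d+\kappa(d)}$ for $h\le1$. Also, $n^{1-2/d}h^d$ is at most 1 if $d\le2$, and at most $(nh^{d+\kappa(d)})^{1-2/d}$ if $d\ge3$.

Apply Hoeffding's inequality at each $x\in\mathcal X_n$ and at each point of a grid of mesh $1/n$ in $\mathcal C'$. A union bound and monotonicity in $y$ yield

$$\zeta_n:=r_n+\max_{x\in\mathcal X_n}\sup_{y\in\mathcal C'}|\hat{\bar F}(y\mid x)-\bar F(y\mid x)|=O_{\mathbb P}(r_n).$$

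For $y\in\mathcal C$, the point $z=(y-a(x))/b(x)$ stays in a compact subset of $(z_-,\infty)$, near which $f_Z$ is bounded below. Put $y'=T_{x',x}(y)$, so that $\bar F(y'+s\mid x')=\bar F_Z(z+s/b(x'))$. For a large constant $M$, with probability tending to one and simultaneously in $x,x',y$,

$$\hat{\bar F}(y'+M\zeta_n\mid x')<\hat{\bar F}(y\mid x)<\hat{\bar F}(y'-M\zeta_n\mid x').$$

Hence $|\hat T_{x',x}(y)-y'|\le M\zeta_n$. □

In the next two lemmas, sums run over a deterministic index set of cardinality $m$, which is either $I_n$ or the whole sample (in which case $m=n$). The $v_i$ are uniformly bounded deterministic elements of a Hilbert space. Let $G(y)=m^{-1}\sum_i\mathbb P(Y_i>y)$, let $y(p)$ be any solution of $G(y)=p$, and put

$$\Lambda(p)=\frac1{mp}\sum_iv_i\,\mathbb P(Y_i>y(p)),\qquad W(p)=\sum_iv_i\big\{\mathbb 1_{\{Y_i>y(p)\}}-\mathbb P(Y_i>y(p))\big\}.$$

**Lemma A.3.** *Let $j\to\infty$ and $p=j/m\to0$, and let $\hat p=G(Y_{(j)})$, where $Y_{(j)}$ is the $j$th largest response. Then $\hat p/p=1+O_{\mathbb P}(j^{-1/2})$, $W(p)=O_{\mathbb P}(\sqrt j)$, and*

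$$\frac1j\sum_{i\in E_j}v_i=\frac{\hat p}{p}\Lambda(\hat p)+\frac{W(p)}j+o_{\mathbb P}(j^{-1/2}).$$

*The continuous law of $Z$ may depend on $n$.*

*Proof.* Put $U_i=G(Y_i)$. These variables are independent and atomless, and $\{U_i\le p'\}=\{Y_i>y(p')\}$ almost surely. We may thus define $W$ through the $U_i$, and then $\sum_{i\in E_j}v_i=m\hat p\Lambda(\hat p)+W(\hat p)$.

The number of $U_i$ in an interval of length $\ell$ has mean $m\ell$ and variance at most $m\ell$. Moreover, $\mathbb E\|W(p)\|^2=O(j)$. Chebyshev's inequality gives the first two claims.

It remains to prove $W(\hat p)-W(p)=o_{\mathbb P}(\sqrt j)$. Fix $M,\varepsilon>0$ and cut $\{p':|mp'-j|\le M\sqrt j\}$ into a fixed number of intervals of length at most $\varepsilon\sqrt j/m$. At each endpoint $p'$, we have $\mathbb E\|W(p')-W(p)\|^2=O(\sqrt j)=o(j)$. Inside each interval, the oscillation of $W$ is at most $\max_i\|v_i\|$ times the sum of the observed and expected counts. That sum is at most $(2\varepsilon+o_{\mathbb P}(1))\sqrt j$. Let $\varepsilon\to0$ and then $M\to\infty$. □

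**Lemma A.4.** *Suppose that $\bar F_Z(z)=Cz^{-\theta}(1+\eta(z))$ with $\eta(z)\to0$ as $z\to\infty$. Put $H_n=m^{-1}\sum_ib_i^\theta$ and $c_i=b_i^\theta/H_n$, and assume $\sum_ic_iv_i=0$. Let $\eta_i=\eta((y(p)-a_i)/b_i)$ and $\bar\eta=\max_i|\eta_i|$. As $p\to0$,*

$$y(p)=(CH_n/p)^\gamma\{1+O(p^\gamma+\bar\eta)\},\qquad\mathbb P(Y_i>y(p))=c_ip\,(1+o(1)),\tag{A.1}$$

$$\Lambda(p)=\Phi_n(p^\gamma)+\frac{1+O(\bar\eta)}m\sum_ic_i\eta_iv_i+O(p^\gamma\bar\eta).\tag{A.2}$$

*Here $\Phi_n$ is smooth on a fixed neighbourhood of 0, each of its derivatives is bounded there uniformly in $n$, and*

$$\Phi_n(0)=0,\qquad\Phi_n'(0)=\theta(CH_n)^{-\gamma}\,m^{-1}\sum_ic_ia_iv_i.$$

*All bounds are uniform in $i$ and $n$. They are also uniform over laws for which $(\gamma,C)$ stays in a compact subset of $(0,\infty)^2$ and $\eta\to0$ uniformly.*

*Proof.* For small $s$, let

$$g_n(s)=\frac1m\sum_ic_i(1-a_is)^{-\theta},\qquad\chi_n(s)=\frac1m\sum_ic_i(1-a_is)^{-\theta}v_i,$$

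so that $g_n(0)=1$ and $\chi_n(0)=0$. The map $\psi_n(s)=s(CH_ng_n(s))^\gamma$ has uniformly bounded derivatives near 0, and $\psi_n'(0)=(CH_n)^\gamma$ is bounded away from zero. Its inverse therefore exists on a fixed neighbourhood of 0 and has uniformly bounded derivatives. The function $\Phi_n=(\chi_n/g_n)\circ\psi_n^{-1}$ has the stated properties.

Now take $s=1/y(p)$, which tends to 0. We have

$$\mathbb P(Y_i>y(p))=CH_ns^\theta c_i(1-a_is)^{-\theta}(1+\eta_i).$$

Averaging over $i$ gives $p^\gamma=\psi_n(s)(1+O(\bar\eta))$, and (A.1) follows. Averaging with weights $v_i$ gives

$$\Lambda(p)=\frac{1+O(\bar\eta)}{g_n(s)}\Big\{\chi_n(s)+\frac1m\sum_ic_i(1-a_is)^{-\theta}\eta_iv_i\Big\}.$$

Since $\chi_n(s)/g_n(s)=\Phi_n(\psi_n(s))=O(p^\gamma)$ and $(1-a_is)^{-\theta}/g_n(s)=1+O(p^\gamma)$, this yields (A.2). □

### A.2. Preliminary results

Call a *word* a composition of maps $T_{x',x}$ with $x,x'\in\Pi$. These maps form a compact family of increasing affine maps that contains the identity. The set of $y$ whose images under all words of length at most ten exceed $y_-$ is therefore an interval $(y^*,\infty)$, with $y^*<\infty$. Define

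$$\mu_0=\min_{x\in\Pi}\bar F(y^*\mid x)>0.$$

If $z_-=-\infty$, then $y^*=-\infty$ and $\mu_0=1$.

**Proposition A.1.** *Under the assumptions of Lemma A.2, together with* **(A.6)** *and $\mu<\mu_0$,*

$$\max_{x\in\mathcal X_n}\big|\log\hat b(x)-\log b(x)+\log b(x^\circ)\big|=O_{\mathbb P}(r_n).$$

*Proof.* Choose $y^*<y'<y''$ such that $\min_x\bar F(y'\mid x)>\mu>\max_x\bar F(y''\mid x)$. By Chebyshev's inequality, $Y_*\in[y',y'']$ with probability tending to one.

Take the convex hull of the images of $[y',y'']$ under words of length at most five, and let $\mathcal C$ be a small closed neighbourhood of it. All images of $\mathcal C$ under words of length at most five stay in a compact subset of $(y_-,\infty)$. Apply Lemma A.2 five times on a neighbourhood of that subset. This shows that every estimated word of length at most five, with sites in $\mathcal X_n$, is within $\varepsilon_n=O_{\mathbb P}(r_n)$ of the true word on $\mathcal C$. The bound is uniform over words and arguments, so these may be data-dependent.

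By (A.6), (2.2) and $t(\bar u)=-t(u)$, the maximum $t_{\max}$ of $t$ over $\Pi^3$ is positive. Lemma A.1 and the definition of $\hat u$ give $t(\hat u)\ge t_{\max}-o(1)-2\varepsilon_n$. With probability tending to one, $t=t(\hat u)$ and $t_x=t\,b(x)/b(x^\circ)$ are therefore bounded away from zero and infinity, and larger than $\varepsilon_n$.

While the recursion (3.1) stays in $\mathcal C$, steps of the first kind are within $\varepsilon_n$ of $t$, and steps of the second kind are within $\varepsilon_n$ of $-t_x$. By induction, it never leaves $[Y_*-t_x-\varepsilon_n,\,Y_*+t+\varepsilon_n]$, which is contained in $\mathcal C$. Summing the steps gives

$$|N_+(x)\,t-N_-(x)\,t_x|\le\operatorname{diam}(\mathcal C)+n\varepsilon_n.$$

Since $N_++N_-=n$, we obtain $N_+(x)/n=t_x/(t+t_x)+O_{\mathbb P}(r_n)$ uniformly in $x$. The result follows. □

### A.3. Proofs of main results

**Proof of Theorem 4.1.** Let $L_j$ and $\Psi_n$ be defined like $\hat L_j$ and $\hat\Psi_n$, with $b$ in place of $\hat b$. Put $p=k/m$ and $v_i=\log b_i-\Psi_n(\theta)$, so that $\sum_ic_iv_i=0$. Since $|A|$ is regularly varying with index $\rho$ and $(J+1)\gamma>-\rho$, we have

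$$p^{(J+1)\gamma}=o(k^{-1/2}).\tag{A.3}$$

*Step 1: expansion of $L_j$.* We use [11, Theorem B.2.2]: if $\{f(sz)-f(z)\}/A(z)\to(s^\rho-1)/\rho$ for all $s>0$, with $\rho<0$, then $f(\infty)$ is finite and $f(z)-f(\infty)\sim A(z)/\rho$.

Applied to $f(z)=\log(z^{-\gamma}U_Z(z))$, this gives $U_Z(z)=(Cz)^\gamma\{1+A(z)/\rho+o(A(z))\}$ for some $C>0$. Inverting, Lemma A.4 applies with $\eta(z)\sim(\theta/\rho)A(1/\bar F_Z(z))$. By (A.1) of that lemma and regular variation, at any level $p'\to0$,

$$\eta_i\sim(\theta/\rho)\,c_i^{-\rho}A(1/p')\quad\text{uniformly in }i.$$

Lemma A.1 gives $m^{-1}\sum_ic_i^{1-\rho}v_i\to\gamma\operatorname{cov}(\log c(X),c^{-\rho}(X))=-\gamma\rho VB_\rho$. Therefore

$$\Lambda(p')=\Phi_n(p'^\gamma)-VB_\rho A(1/p')+o(A(1/p')).$$

Insert this into Lemma A.3. For $l=0,\dots,J$,

$$L_{2^lk}-\Psi_n(\theta)=\Phi_n(2^{l\gamma}p^\gamma)+\frac{\Gamma_{n,l}-\beta VB_\rho2^{-l\rho}+o_{\mathbb P}(1)}{\sqrt k},\qquad\Gamma_{n,l}=\frac{W(2^lp)}{2^l\sqrt k}.\tag{A.4}$$

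We have $m^{-1}\sum_ic_iv_i^2\to\gamma^2V$, so Lemma A.4 gives

$$\operatorname{cov}(\Gamma_{n,l},\Gamma_{n,l'})\to\gamma^2V\,2^{-\max(l,l')}.$$

The summands of $\Gamma_{n,l}$ are independent, centred and uniformly $O(k^{-1/2})$. By Lindeberg's theorem, $(\Gamma_{n,0},\dots,\Gamma_{n,J})$ is asymptotically Gaussian with these covariances.

*Step 2: inversion.* Equations (3.2) and (3.3) are unchanged if $\hat b$ is multiplied by a constant, so we multiply it by $b(x^\circ)$. By Proposition A.1, $\hat L_j-L_j$ and $\hat\Psi_n-\Psi_n$ are then $O_{\mathbb P}(r_n)=o_{\mathbb P}(k^{-1/2})$, the latter locally uniformly.

With probability tending to one, $\hat b$ is non-constant and $\hat\Psi_n$ is strictly increasing. Moreover, $\Psi_n'$ converges locally uniformly to a positive continuous function equal to $\gamma^2V$ at $\theta$. Consequently, for any $\Delta_n=o_{\mathbb P}(1)$, the equation $\hat\Psi_n(1/g)=\Psi_n(\theta)+\Delta_n$ has a unique positive solution with probability tending to one, and

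$$g-\gamma=-(1+o_{\mathbb P}(1))\,\Delta_n/V+o_{\mathbb P}(k^{-1/2}).\tag{A.5}$$

*Step 3: iteration.* We have $Q_\gamma(2^{s\gamma})=0$ for $s=1,\dots,J$. Taylor's formula and (A.3) give, for $g$ near $\gamma$,

$$\sum_{l=0}^Jw_l(g)\Phi_n(2^{l\gamma}p^\gamma)=\sum_{s=1}^J\frac{\Phi_n^{(s)}(0)}{s!}p^{s\gamma}Q_g(2^{s\gamma})+O(p^{(J+1)\gamma})=O(|g-\gamma|p^\gamma)+o(k^{-1/2}).$$

By (A.4), (A.5) and induction on $r$,

$$\hat\gamma^{(r)}-\gamma=O_{\mathbb P}(p^{(r+1)\gamma}+k^{-1/2}),\qquad r=0,\dots,J.$$

In the last iteration, the contribution of $\Phi_n$ is thus $o_{\mathbb P}(k^{-1/2})$. When $J=0$, this follows directly from (A.3). Hence

$$\sqrt k(\hat\gamma_n-\gamma)=\beta B_\rho Q_\gamma(2^{-\rho})-\frac1V\sum_{l=0}^Jw_l(\gamma)\Gamma_{n,l}+o_{\mathbb P}(1),$$

and Step 1 completes the proof. □

**Proof of Corollary 4.1.** Both $p^\gamma$ and $A(1/p)$ are $O(k^{-1/2})$. Lemmas A.3 and A.4 give

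$$Y_{(k)}=(CH_n/p)^\gamma\{1+O_{\mathbb P}(k^{-1/2})\}.$$

Proposition A.1 and Theorem 4.1 give, uniformly on $\mathcal X_n$,

$$\hat c^{\hat\gamma_n}(x)=b(x)H_n^{-\gamma}\{1+O_{\mathbb P}(k^{-1/2})\}.$$

Finally, uniformly in $x$,

$$q_Y(\alpha_n\mid x)=b(x)(C/\alpha_n)^\gamma\{1+O(\alpha_n^\gamma+|A(1/\alpha_n)|)\}.$$

The last remainder is $O(k^{-1/2})$ because $\alpha_n=o(p)$. Take logarithms and use $m\sim n$. □

**Proof of Theorem 4.2.** It suffices to prove $\check\gamma_n-\gamma=O_{\mathbb P}(\delta_n)$ along an arbitrary sequence of laws in $\mathcal F$. Put $p=k/n$, so that

$$p^{-\rho}\sim\delta_n,\qquad k^{-1/2}\sim p^{\gamma_2-\rho}\le p^{\gamma-\rho}.$$

Apply Lemmas A.3 and A.4 to the whole sample, with $c_i=1$ and $v_i=e_i-n^{-1}\sum_{i'}e_{i'}$.

Integrating (4.1) gives $|\eta(z)|\le C_3z^{\rho\theta}$. Combining this with (4.1) gives $|\eta'(z)|\le2C_3\theta z^{\rho\theta-1}$. At any level $p'\to0$, we therefore have $\bar\eta=O(p'^{-\rho})$ and $\eta_i-\eta(y(p'))=O(p'^{\gamma-\rho})$. Since $\sum_iv_i=0$, (A.2) becomes

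$$\Lambda(p')=\Phi_n(p'^\gamma)+O(p'^{\gamma-\rho}).$$

Hence, for $j=2^lk$ with $0\le l\le J+1$,

$$S_j=\Phi_n((j/n)^\gamma)+O_{\mathbb P}(p^{\gamma-\rho}).\tag{A.6}$$

By Lemma A.1 and dominated convergence, $n^{-1}\sum_ia_iv_i$ converges in $L^2(R)$ to the function

$$s\mapsto\lambda(\Pi)^{-1}\int_{\Pi\cap\{x\le s\}}(a-\langle a\rangle).$$

This continuous function is not identically zero, since $a$ is non-constant. So $\|\Phi_n'(0)\|$ is bounded away from zero, and (A.6) yields $\check\gamma^{(0)}-\gamma=O_{\mathbb P}(p^\gamma+p^{-\rho})$.

Recall that $(J+1)\gamma\ge-\rho$. For $j\in\{k,2k\}$, Taylor's formula gives, uniformly in $g\in[\gamma_1,\gamma_2]$,

$$S_j(g)=\sum_{s=1}^{J+1}\frac{\Phi_n^{(s)}(0)}{s!}(j/n)^{s\gamma}Q_g(2^{s\gamma-g})+O_{\mathbb P}(p^{\gamma-\rho}).$$

The factor $Q_g(2^{s\gamma-g})$ is $O(|g-\gamma|)$ for $s\ge2$. For $s=1$, it equals $1+O(|g-\gamma|)$ and does not depend on $j$. Taking the ratio of norms gives

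$$\check\gamma^{(r+1)}-\gamma=O_{\mathbb P}\big(|\check\gamma^{(r)}-\gamma|\,p^\gamma+p^{-\rho}\big),$$

and projection onto $[\gamma_1,\gamma_2]$ cannot increase the error. After $J$ iterations, the error is $O_{\mathbb P}(p^{(J+1)\gamma}+p^{-\rho})=O_{\mathbb P}(\delta_n)$. □

**Proof of Theorem 4.3.** We perturb a Pareto tail as in [12], and then cancel most of the perturbation by a change of scale that the ranks cannot detect. Implied constants depend only on $M$ and $\mathcal F$.

*Step 1: two laws in $\mathcal F$.* Let $\theta_0=1/\gamma_2$. Let $F_0$ have a smooth positive density $f_0$, equal to $C_1\theta_0z^{-\theta_0-1}$ on $[z_*,\infty)$. For a small constant $c_1\in(0,1)$, define $u$ and $\varepsilon$ by

$$u^{\theta_0}=\max\big\{(n\omega^2)^{1/(1-2\rho)},\ n^{1/(1+2\gamma_2-2\rho)}\big\},\qquad\varepsilon=c_1u^{\rho\theta_0}.$$

Then $u\to\infty$, $\varepsilon\log u\to0$, and

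$$n\varepsilon^2u^{-\theta_0}(\omega^2+u^{-2})\le2c_1^2.\tag{A.7}$$

Fix a smooth function $\varphi$ with $0\le\varphi'\le1$, $\varphi=0$ on $(-\infty,0]$, and $\varphi(s)=s-1$ on $[2,\infty)$. Define an increasing diffeomorphism of $\mathbb R$ by

$$\xi(z)=z\ \text{ for }z\le u,\qquad\xi(z)=z\exp\{\varepsilon\varphi(\log(z/u))\}\ \text{ for }z>u,$$

and let $F_1=F_0\circ\xi$, with density $f_1$.

Put $\theta_1=\theta_0(1+\varepsilon)$, $C'=C_1(eu)^{\theta_0\varepsilon}$ and $s=\log(z/u)$. For $z\ge z_*$,

$$\frac{f_1(z)}{C'\theta_1z^{-\theta_1-1}}=\exp\{-\theta_0\varepsilon(\varphi(s)-s+1)\}\,\frac{1+\varepsilon\varphi'(s)}{1+\varepsilon}.$$

This ratio equals 1 if $s\ge2$. If $s<2$, it differs from 1 by

$$O(\varepsilon(1+|s|))=O(\varepsilon e^{\rho\theta_1s})=O(c_1z^{\rho\theta_1}).$$

Also $C'\ge C_1$ and $C'\to C_1$. For small $c_1$ and large $n$, we conclude that $F_1\in\mathcal F$, with tail-index $\gamma_2/(1+\varepsilon)$.

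*Step 2: comparison of the ranks.* The ranks of the $Y_i$ are those of the $\xi^{-1}(Y_i)$. We therefore compare $\xi^{-1}(Y_i)$ under $F_0$ with $Y_i$ under $F_1$. Dropping the index $i$, their densities are

$$g_0(y)=\frac1bf_0\Big(\frac{\xi(y)-a}b\Big)\xi'(y),\qquad g_1(y)=\frac1bf_0\Big(\xi\Big(\frac{y-a}b\Big)\Big)\xi'\Big(\frac{y-a}b\Big).$$

They coincide for $y\le y_u:=e^{-M}u-M$. The half-line $(y_u,\infty)$ has $g_0$-probability $O(u^{-\theta_0})$, and on it both arguments of $f_0$ exceed $z_*$ for large $n$. Three bounds hold uniformly for $y>y_u$.

First, since $\varphi$ is 1-Lipschitz,

$$\left|\log\frac{b\,\xi((y-a)/b)}{\xi(y-a)}\right|\le\varepsilon\omega.$$

Second, for $z\ge y_u-M$ we have

$$0\le\xi'(z)-1\le\varepsilon\{1+\log_+(z/u)\}\,\xi(z)/z=O(\varepsilon\xi(z)/u).$$

For $z$ between $y-a$ and $y$, we also have $\xi(z)\le2\xi(y-a)$ when $n$ is large. Since $\xi(y)-a-\xi(y-a)=\int_{y-a}^y(\xi'-1)$, it follows that

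$$\log\frac{\xi(y)-a}{\xi(y-a)}=O(\varepsilon/u).$$

Third, $\log\xi'(ue^s)=\varepsilon\varphi(s)+\log(1+\varepsilon\varphi'(s))$ is $O(\varepsilon)$-Lipschitz in $s$. Hence

$$\log\frac{\xi'((y-a)/b)}{\xi'(y)}=O(\varepsilon(\omega+1/u)).$$

Since $f_0$ is a power function on $[z_*,\infty)$, these bounds give $\log(g_1/g_0)=O(\varepsilon(\omega+1/u))$ on $(y_u,\infty)$. Therefore

$$\int\frac{(g_1-g_0)^2}{g_0}=O\big(\varepsilon^2u^{-\theta_0}(\omega^2+u^{-2})\big).$$

By (A.7), the $\chi^2$ divergence between the two product laws is at most $\exp(O(c_1^2))-1$. For small $c_1$, the two laws of the ranks are thus within $1/2$ in total variation.

Consequently, under at least one of $F_0$ and $F_1$, any rank estimator has an error of at least $\gamma_2\varepsilon/(2+2\varepsilon)$ with probability at least $1/4$. Since $\varepsilon=c_1\min\{(n\omega^2)^{\rho/(1-2\rho)},\delta_n\}$, the theorem follows. □

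**Proof of Proposition 4.1.** Let $\phi_s(y)=\operatorname{sign}(y)|y|^s$. The variables

$$\phi_s(Y_i-a_0)=b^s(x_i)\,\phi_s(W_i)$$

have the same ranks as the $Y_i$. They follow (2.1) with regression function 0, dispersion function $b^s$ and error $\phi_s(W)$, whose tail-index is $s\gamma$.

If $W$ is Fréchet distributed, so is $\phi_s(W)$. A Fréchet survival function is smooth on $\mathbb R$, has a positive density on $(0,\infty)$, and satisfies (A.4) with $\rho=-1$. □
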